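# Aggregating Convex Regularizers into a Single Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex regularizers are the standard way to build structure into a learning problem, but the right regularizer depends on the unknown signal. Selecting among candidates gives up convexity, while their sums and infimal convolutions can be far worse than the best candidate. We prove that neither loss is necessary. For any $M$ convex regularizers there is one convex regularizer whose risk under Gaussian noise is, at every signal, at most a universal constant times the risk of the best candidate, plus $O(\sigma^2\log M)$. No assumption is made on the candidates, the signal or the dimension, and a parallel result holds for exact recovery from Gaussian measurements. The candidates may even be arbitrary 1-Lipschitz denoisers, so every such denoiser is matched, up to a constant factor, by convex penalized least squares. We further show that the constant cannot be smaller than 2, and that the result fails for every Lipschitz constant above 1.

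## 1. Introduction

Convex penalties such as the $\ell_1$, group and nuclear norms make it possible to learn high-dimensional models from few observations. Each is accurate for one kind of signal. In practice one has many candidates, which differ in the structure they favor and in their tuning parameters, and one does not know which suits the signal at hand.

There are two usual remedies. The first is to solve one convex program per candidate and then select or mix the solutions using the data. This is statistically efficient, but the result need not be the solution of any convex penalized problem, and it can amplify perturbations of the data. The second is to merge the candidates by a sum, a maximum or an infimal convolution. This preserves convexity but can lose all accuracy. For example, let the $j$th candidate be the indicator of the $j$th coordinate axis of $\mathbb R^n$. For a signal on an axis, the best candidate has risk $\sigma^2$. The sum and the maximum force the estimate to be $0$, and the infimal convolution has risk $n\sigma^2$. The $\ell_1$ norm handles this particular family, but it is not clear that a general family has such a counterpart.

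In this paper, we ask whether one convex penalty can always do the work of a whole family. Given $y=\theta+\sigma g$ with $g\sim N(0,I_n)$, a penalty $f$ yields the estimate

$$\operatorname{prox}_f(y)=\arg\min_z\ \tfrac12\|y-z\|^2+f(z). \tag{1}$$

Write $R(D,\theta)$ for the mean squared error of an estimator $D$. We show that for any convex $\psi_1,\dots,\psi_M$ there is a convex $f$ such that

$$R(\operatorname{prox}_f,\theta)\le 225\min_j R(\operatorname{prox}_{\psi_j},\theta)+54\,\sigma^2\log M\qquad\text{for all }\theta\in\mathbb R^n. \tag{2}$$

We first reduce the problem to finitely many signals and parameterize the penalty by one weight per signal. The weights divide the noise space into soft cells. Our central inequality implies that, whatever the weights are, some signal of positive weight is estimated nearly as well as by its best candidate. A fixed-point argument then gives weights for which all signals are estimated this well.

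Our contributions are threefold. Firstly, we prove (2) for countable weighted families, together with its analogue for exact recovery. To our knowledge, this is the first such guarantee for a convex program with arbitrary candidates. Secondly, we allow any 1-Lipschitz estimators as candidates, which shows that they are no more powerful than convex penalties, up to a constant. Thirdly, we show that both the constant-factor loss and the Lipschitz condition are necessary. The results concern existence, and we do not claim that $f$ can be computed efficiently.

## 2. Related Work

Aggregation without a convexity requirement is well understood (Nemirovski, 2000; Tsybakov, 2003). Oracle inequalities are known for projection estimators (Leung & Barron, 2006), affine estimators (Bellec, 2018a) and Lipschitz estimators selected by unbiased risk estimation (Bellec & Zhang, 2021). These procedures are in general not of the form (1) with a convex $f$.

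The closest earlier results give one adaptive convex penalty for a specific family. SLOPE attains the minimax rate of a Lasso tuned to the unknown sparsity (Su & Candès, 2016; Bellec et al., 2018). Infimal convolutions adapt between element-wise and group-wise sparsity (Jalali et al., 2010; Zhang & Zhang, 2012). These analyses rely on the form of the norms involved. The limits of sums and maxima of norms are studied by Oymak et al. (2015) and Kliesch et al. (2019), and those of convex penalties more broadly by Bellec (2018b) and Celentano & Montanari (2022). Traonmilin et al. (2021) study the best convex regularizer for a given model.

Plug-and-play methods replace (1) with a generic denoiser (Venkatakrishnan et al., 2013), often constrained to be nonexpansive for the sake of convergence (Pesquet et al., 2021). Such a denoiser usually corresponds to no regularizer, because its Jacobian is not symmetric (Reehorst & Schniter, 2019). For linear estimators, Cohen (1966) shows that asymmetry brings no statistical benefit. Our theorem with a single candidate is a nonlinear counterpart, up to a constant.

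Our proof uses the drift of Föllmer (1985), which Borell (2000) and Lehec (2013) apply to Brunn–Minkowski and entropy inequalities. The redistribution of martingale increments over time is related to the argument of Eldan & Mikulincer (2020). Our cells are smoothed power diagrams (Aurenhammer et al., 1998), and we use the KKM lemma much as it is used in fair division (Gale, 1984).

## 3. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $g$ for a standard Gaussian vector. A *convex penalty* is a proper, closed, convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. A *proximal map* is a map of the form (1) for such an $f$. A map $D:\mathbb R^n\to\mathbb R^n$ is *nonexpansive* if it is 1-Lipschitz. Its risk at noise level $\sigma$ is

$$R(D,\theta)=\mathbb E\|D(\theta+\sigma g)-\theta\|^2 .$$

For $C\subseteq\mathbb R^n$, let $\delta(C)=\mathbb E\operatorname{dist}(g,C)^2$, with $\delta(\emptyset)=\infty$. Candidates are indexed by a countable set and carry costs $\Delta_j$ with $\sum_je^{-\Delta_j}\le1$. For $M$ candidates one can take $\Delta_j=\log M$.

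Finally, we recall three classical facts.

**(F1)** (Moreau, 1965) A map is proximal if and only if it is nonexpansive and is the gradient of a convex function.

**(F2)** (Knaster, Kuratowski & Mazurkiewicz, 1929) Let $\mathcal S$ be the simplex of probability vectors on a finite set $X$, and let $F_x\subseteq\mathcal S$ be closed for $x\in X$. If every $w\in\mathcal S$ lies in $F_x$ for some $x$ with $w_x>0$, then $\bigcap_xF_x\neq\emptyset$.

**(F3)** (Boué & Dupuis, 1998; Lehec, 2013) Let $W$ be a standard Brownian motion in $\mathbb R^n$ on $[0,1]$, and let $F$ be a measurable functional with values in $(0,1]$. For every progressively measurable $h$ with $\mathbb E\int_0^1\|h_t\|^2dt<\infty$,

$$\log\mathbb EF(W)\ \ge\ \mathbb E\log F\Big(W+\int_0^{\cdot}h_t\,dt\Big)-\frac12\,\mathbb E\int_0^1\|h_t\|^2dt .$$

## 4. Aggregation by a Convex Penalty

In this section, we treat denoising (Sec 4.1) and then exact recovery (Sec 4.2). We give the main argument here and leave the supporting proofs to the appendix.

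### 4.1. Aggregation for Denoising

We first reduce the problem to a finite set of signals (Sec 4.1.1). We then introduce proximal maps indexed by weights (Sec 4.1.2) and show that suitable weights exist (Sec 4.1.3).

#### 4.1.1. Problem Formulation

Let the candidates $D_j$ be nonexpansive. We seek a proximal map whose risk at every $\theta$ is at most

$$B(\theta)=\inf_j\ \{225\,R(D_j,\theta)+54\,\sigma^2\Delta_j\}. \tag{3}$$

The rescaling $D\mapsto\lambda D(\cdot/\lambda)$ preserves both nonexpansive maps and proximal maps. We may therefore assume $\sigma^2=2$ in the proofs of Sec 4.1. By the following proposition, it is enough to consider finitely many signals.

**Proposition 1** *Suppose that for every finite $X\subset\mathbb R^n$ some proximal map has risk at most $B(x)$ at each $x\in X$. Then some proximal map has risk at most $B(\theta)$ at every $\theta\in\mathbb R^n$.*

#### 4.1.2. Parameterizing the Penalty by Weights

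Fix a finite set $X$. For a probability vector $w$ on $X$, define

$$T(z)=\log\sum_{x\in X}w_xe^{\langle z,x\rangle},\qquad \varphi_x(z)=w_xe^{\langle z,x\rangle-T(z)},\qquad \pi_x=\mathbb E\varphi_x(g).$$

Then $\sum_x\varphi_x=1$ and $\sum_x\pi_x=1$. The function $T$ is convex, and $\nabla T$ takes values in the convex hull of $X$. Our estimator is

$$D_w=\nabla\Phi,\qquad \Phi(y)=-2\log\int e^{-T(z)-\|z-y/2\|^2}dz. \tag{4}$$

**Proposition 2** *$D_w$ is a proximal map, and $R(D_w,x)$ is continuous in $w$. If $w_x>0$, then for all $c\in\mathbb R^n$,*

$$\nabla_c\log\mathbb E\varphi_x(c+g/\sqrt2)=x-D_w(x+2c). \tag{5}$$

The construction has a simple geometrical meaning. The function $\varphi_x$ is a soft indicator of the convex cell on which $x$ maximizes $\langle z,x\rangle+\log w_x$. By (5), the error at $x$ is small when the noise falls where the smoothed $\log\varphi_x$ is flat. Increasing $w_x$ enlarges the cell of $x$ at the expense of the others, so the task is to balance the cells.

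#### 4.1.3. Determining the Weights

The following proposition compares $D_w$, for arbitrary weights, with an arbitrary competitor.

**Proposition 3** *For every $w$ and every nonexpansive $D$,*

$$\sum_{x:\,w_x>0}\pi_x\exp\Big(\frac{R(D_w,x)-225\,R(D,x)}{108}\Big)\le1. \tag{6}$$

To prove it, we use $D$ to construct a new distribution on the noise space. A cell gains mass under this distribution whenever $D$ is much better than $D_w$ at its signal. Since the masses still sum to one, this cannot happen for all cells.

Let $\bar D(y)=\mathbb ED(y+g)$, which is smooth and nonexpansive. The new distribution comes from the map $\Lambda$ below, which does not depend on $x$.

**Lemma 1** *For all $b,z\in\mathbb R^n$, the equation*

$$c=b+\bar D(\nabla T(c)+z)-\nabla T(c) \tag{7}$$

*has a unique solution $c=\Lambda(b,z)$, and $\Lambda$ is continuous. Let $w_x>0$, let $Y,Z\in\mathbb R^n$, and put $e=\bar D(x+Z)-x$. If $b+z=Y+Z-e$, then*

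$$\log\varphi_x(\Lambda(b,z))\ge\log\varphi_x(Y)-\tfrac12\|z-Z\|^2. \tag{8}$$

**Proof:** The right side of (7) is a bounded continuous function of $c$, so Brouwer's theorem gives a solution. Let $c,c'$ be two solutions, and put $p=\nabla T(c)$ and $p'=\nabla T(c')$. Nonexpansiveness gives $\|c-c'+p-p'\|\le\|p-p'\|$, and convexity of $T$ gives $\langle c-c',p-p'\rangle\ge0$. Hence $c=c'$. The map $\Lambda$ is locally bounded and has a closed graph, so it is continuous.

Now put $\zeta=z-Z$ and $d=c-Y$. Since $b=Y-e-\zeta$, equation (7) gives

$$\bar D(p+z)-\bar D(x+Z)=d+(p-x+\zeta).$$

The two arguments of $\bar D$ differ by $p-x+\zeta$. Nonexpansiveness therefore gives $\|d\|^2+2\langle d,p-x+\zeta\rangle\le0$. The function $\log\varphi_x$ is concave with gradient $x-p$ at $c$, so

$$\log\varphi_x(c)-\log\varphi_x(Y)\ge\langle x-p,d\rangle\ge\tfrac12\|d\|^2+\langle d,\zeta\rangle\ge-\tfrac12\|\zeta\|^2.\qquad\square$$

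We also need the standard properties of the Föllmer drift of $\varphi_x$.

**Lemma 2** *Let $w_x>0$. There is a martingale $u_t=u_0+\int_0^tH\,dW$, with $u_0$ deterministic and $H$ bounded, such that $Y_t=W_t+\int_0^tu_r\,dr$ satisfies*

$$\log\pi_x=\mathbb E\log\varphi_x(Y_1)-\frac12\mathbb E\int_0^1\|u_t\|^2dt,\qquad u_{1/2}=x-D_w(x+2Y_{1/2}). \tag{9}$$

**Proof of Proposition 3:** Integrals are over $[0,1]$ unless indicated otherwise. We repeatedly use two identities. Let $N_t=N_0+\int_0^tL\,dW$ with $N_0$ deterministic and $L$ bounded. For a bounded deterministic function $\alpha$, put $\bar\alpha_t=\int_t^1\alpha_r\,dr$. Integration by parts and the Itô isometry give

$$\int\alpha N\,dt=\bar\alpha_0N_0+\int\bar\alpha L\,dW,\qquad \mathbb E\int\alpha\|N\|^2dt=\bar\alpha_0\|N_0\|^2+\int\bar\alpha\,\mathbb E\|L\|^2dt. \tag{10}$$

Define the following functions of time:

$$\tau=1-t,\qquad s=\sqrt3\,\tau,\qquad\omega=1+s,\qquad v=\int_t^1\omega_r^2\,dr=\tau+\sqrt3\,\tau^2+\tau^3 .$$

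The vector $Z=\int s\,dW$ is standard Gaussian. Put $\pi'_x=\mathbb E\varphi_x(\Lambda(W_1,Z))$. Since $\sum_x\pi'_x=1$, it suffices to show that every $x$ with $w_x>0$ satisfies

$$\log\pi'_x\ge\log\pi_x+\frac{R(D_w,x)-225\,R(D,x)}{108}. \tag{11}$$

Fix such an $x$, and take $u,H,Y$ from Lemma 2. By (10),

$$a:=Y_1-W_1=u_0+\int\tau H\,dW,\qquad S:=\mathbb E\|a\|^2=\|u_0\|^2+\int\tau^2\,\mathbb E\|H\|^2dt,$$

$$\mathbb E\int\|u\|^2dt=\|u_0\|^2+\int\tau\,\mathbb E\|H\|^2dt .$$

*Step 1: the risk of $D_w$.* By (9) and nonexpansiveness,

$$\|D_w(x+2W_{1/2})-x\|\le\|u_{1/2}\|+\Big\|2\int_0^{1/2}u\,dt\Big\|.$$

Since $\tau\ge1/2$ on $[0,1/2]$, the first term has second moment at most $4S$. The vector in the second term equals $u_0+\int_0^{1/2}(1-2t)H\,dW$, so its second moment is at most $S$. As $2W_{1/2}\sim N(0,2I)$, we obtain

$$R(D_w,x)\le9S. \tag{12}$$

*Step 2: the error of the competitor.* Put

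$$e=\bar D(x+Z)-x,\qquad R_1=\mathbb E\|e\|^2,\qquad R_2=\mathbb E\|\nabla\bar D(x+Z)\|^2 .$$

Gaussian integration by parts gives $\nabla\bar D(y)=\mathbb E[(D(y+g)-x)g^\top]$. Bessel's inequality for the orthonormal functions $1,g_1,\dots,g_n$ then gives

$$\|\bar D(y)-x\|^2+\|\nabla\bar D(y)\|^2\le\mathbb E\|D(y+g)-x\|^2 .$$

Averaging over $y=x+Z$ yields $R_1+R_2\le R(D,x)$.

By the Clark–Ocone formula, $e=e_0+\int sJ\,dW$, where $e_0=\mathbb Ee$ and $J_t$ is the conditional expectation of $\nabla\bar D(x+Z)$ given the path up to time $t$. Thus $J$ is bounded, $\mathbb E\|J_t\|^2\le R_2$ and $\|e_0\|^2\le R_1$. With $K=H-\sqrt3J$, we have

$$a-e=u_0-e_0+\int\tau K\,dW .$$

*Step 3: a new drift.* Noting that $\tau/v\le1$, define

$$m_t=\frac{u_0-e_0}{v_0}+\int_0^t\frac\tau vK\,dW,\qquad h=\omega m,\qquad\widetilde W=W+\int_0^\cdot h\,dt,\qquad\widetilde Z=\int s\,d\widetilde W .$$

By (10), $\int\omega^2m\,dt=a-e$. Hence

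$$\widetilde W_1+\widetilde Z=W_1+Z+a-e=Y_1+Z-e,$$

which is the hypothesis of (8) with $(b,z)=(\widetilde W_1,\widetilde Z)$. Put $\zeta=\widetilde Z-Z$. Combining (F3), (8) and (9), we get

$$\log\pi'_x\ge\log\pi_x+\frac12\Big(\mathbb E\int\|u\|^2dt-\mathbb E\int\|h\|^2dt-\mathbb E\|\zeta\|^2\Big). \tag{13}$$

*Step 4: the cost of the new drift.* By (10),

$$\zeta=\int s\omega m\,dt=\kappa_0(u_0-e_0)+\int\kappa\tau K\,dW,\qquad\kappa=\frac{\frac{\sqrt3}2\tau^2+\tau^3}{v}\le\frac12 .$$

Using $\|a-e\|^2\le\frac43\|a\|^2+4\|e\|^2$, it follows that

$$\mathbb E\|\zeta\|^2\le\tfrac14\mathbb E\|a-e\|^2\le\tfrac13S+R_1. \tag{14}$$

Again by (10),

$$\mathbb E\int\|h\|^2dt=\frac{\|u_0-e_0\|^2}{v_0}+\int\frac{\tau^2}v\,\mathbb E\|K\|^2dt .$$

We bound both terms with the inequality $\|P-Q\|^2/(\alpha+\beta)\le\|P\|^2/\alpha+\|Q\|^2/\beta$, valid for $\alpha,\beta>0$. Since $v_0=2+\sqrt3$, the first term is at most $\frac12\|u_0\|^2+R_1$. Since $v\ge\tau(1+\tau)+(\sqrt3-1)\tau^2$,

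$$\frac{\tau^2}v\|K\|^2\le\frac\tau{1+\tau}\|H\|^2+\frac3{\sqrt3-1}\|J\|^2\le\Big(\tau-\frac{\tau^2}2\Big)\|H\|^2+\frac{25}6\|J\|^2 .$$

Therefore

$$\mathbb E\int\|h\|^2dt\le\mathbb E\int\|u\|^2dt-\tfrac12S+R_1+\tfrac{25}6R_2. \tag{15}$$

Substituting (14) and (15) into (13) gives

$$\log\pi'_x-\log\pi_x\ge\frac S{12}-R_1-\frac{25}{12}R_2\ge\frac{S-25R(D,x)}{12}.$$

Together with (12), this proves (11). $\square$

We can now determine the weights.

**Theorem 1** *Let $\sigma>0$, let $(D_j)$ be a countable family of nonexpansive maps on $\mathbb R^n$, and let $\sum_je^{-\Delta_j}\le1$. There is a convex penalty $f$ such that, for all $\theta\in\mathbb R^n$,*

$$R(\operatorname{prox}_f,\theta)\le\inf_j\ \{225\,R(D_j,\theta)+54\,\sigma^2\Delta_j\}.$$

**Proof:** Assume $\sigma^2=2$ and fix a finite set $X$. Apply (6) to $D_j$, multiply by $e^{-\Delta_j}$ and sum over $j$. A sum of nonnegative terms is at least their supremum, so for every $w$,

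$$\sum_{x:\,w_x>0}\pi_x\exp\Big(\frac{R(D_w,x)-B(x)}{108}\Big)\le1 .$$

Since these $\pi_x$ sum to one, some $x$ with $w_x>0$ satisfies $R(D_w,x)\le B(x)$. The sets $F_x=\{w:R(D_w,x)\le B(x)\}$ are closed by Proposition 2, so (F2) gives a $w$ that lies in all of them. Proposition 1 completes the proof. $\square$

Taking $D_j=\operatorname{prox}_{\psi_j}$ gives (2).

**Complexity Analysis:** For a finite $X$, the estimator is described by $|X|$ weights, and evaluating it amounts to averaging $\nabla T$ under a strongly log-concave density. However, the weights come from a fixed-point theorem, and the final penalty comes from a compactness argument. The proof therefore gives no bound on the running time.

### 4.2. Aggregation for Exact Recovery

The number of Gaussian measurements needed to recover $x$ with a penalty $\psi$ is commonly bounded through $\delta(\partial\psi(x))$ (Chandrasekaran et al., 2012; Amelunxen et al., 2014). Letting the noise in Theorem 1 tend to zero aggregates this quantity as well.

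**Theorem 2** *Let $(G_j)$ be a countable family of maximal monotone operators on $\mathbb R^n$, for example $G_j=\partial\psi_j$, and let $\sum_je^{-\Delta_j}\le1$. Put*

$$\beta(x)=\inf_j\ \{225\,\delta(G_j(x))+54\,\Delta_j\}.$$

*There is a convex penalty $f$ with the following properties.*

*1) $\delta(\partial f(x))\le\beta(x)$ for all $x\in\mathbb R^n$.*

*2) Fix $x$ and $t>0$. Let $A$ be an $m\times n$ standard Gaussian matrix, and suppose that $\gamma=\sqrt{m-1}-\sqrt{\beta(x)}-t>0$. With probability at least $1-e^{-t^2/2}$, whenever $\|y-Ax\|\le\eta$, every solution $\hat x$ of*

$$\min_z\ f(z)\quad\text{s.t.}\quad\|Az-y\|\le\eta$$

*satisfies $\|\hat x-x\|\le2\eta/\gamma$. In particular, recovery is exact when $\eta=0$.*

This penalty depends on neither the signal, the measurement matrix nor the noise level.

## 5. Applications and Limits

In this section, we apply the theorems to concrete families and then examine how far they can be improved.

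### 5.1. Composite Norms without Tuning

Composite penalties such as the sparse group Lasso have several tuning parameters, whose best values depend on the signal. Let $\psi_1,\dots,\psi_k$ be convex and 1-Lipschitz, as any norms are after rescaling. For $\lambda\in[0,\infty)^k$, let $P_\lambda$ be the proximal map of $\sum_i\lambda_i\psi_i$.

**Corollary 1** *For each $\sigma>0$ there is a convex penalty $f$ such that, for all $\theta$ and all $\lambda$,*

$$R(\operatorname{prox}_f,\theta)\le450\,R(P_\lambda,\theta)+\sigma^2\Big(450+108\sum_{i=1}^k\log(2+k\lambda_i/\sigma)\Big).$$

Theorem 1 also covers prediction under any fixed design $A$. The fitted values of convex penalized least squares are a nonexpansive function of the projection of $y$ onto the range of $A$. We apply the theorem in that range and penalize the coefficient vector $z$ by $f(Az)$.

### 5.2. Unions of Convex Constraints and Learned Denoisers

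Let $D_j$ be the projection onto a nonempty closed convex set $C_j$, for $j\le M$. Theorem 1 gives a convex penalty that competes with the best constrained least squares estimator at every signal. Taking $G_j$ to be the normal cone operator of $C_j$, Theorem 2 recovers $x\in C_j$ from $O(1+d_j(x)+\log M)$ measurements, where $d_j(x)$ is the statistical dimension of the tangent cone of $C_j$ at $x$.

For example, unimodal sequences form a union of $n$ convex cones whose convex hull is all of $\mathbb R^n$. Nevertheless, one convex penalty matches least squares with the best mode, up to a constant factor and an additive $O(\sigma^2\log n)$.

With one candidate and $\Delta_1=0$, Theorem 1 reads as follows.

**Corollary 2** *For every nonexpansive denoiser $D$ and every $\sigma>0$, there is a convex penalty $f$ with $R(\operatorname{prox}_f,\theta)\le225\,R(D,\theta)$ for all $\theta$.*

This applies to 1-Lipschitz neural networks of any size, with no symmetry assumption on their Jacobians.

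### 5.3. Limits of the Guarantee

The term $\sigma^2\log M$ is the usual price of aggregation, even without convexity (Tsybakov, 2003). The next proposition concerns the other two features of Theorem 1.

**Proposition 4** *Let $\sigma=1$ and let $D$ be nonexpansive.*

*1) $\sup_\theta R(D,\theta)\ge n+\big(\sqrt n-\sqrt{R(D,0)}\big)_+^2$.*

*2) For $\rho\ge2$, $D$ has risk at least $n/3$ at some point of $\{\pm\rho\}^n$. In contrast, for each $\epsilon>0$ there are $(1+\epsilon)$-Lipschitz estimators whose maximal risk on $\{\pm\rho\}^n$ tends to $0$ as $\rho\to\infty$.*

Consider the two candidates $D_1(y)=0$ and $D_2(y)=y$, both proximal maps. Letting $n\to\infty$ in part 1 shows that 225 cannot be replaced by a number below 2, whichever universal constant replaces 54. We have not determined the best constant. Part 2 shows that Theorem 1 fails for any constants if even one candidate may have Lipschitz constant $1+\epsilon$.

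## Appendix

### A. Proof of Proposition 1

Let $\mathcal K$ be the set of proximal maps with $R(D,0)\le B(0)$, with the topology of locally uniform convergence. Its members are nonexpansive and satisfy $\|D(0)\|\le\sqrt{B(0)}+\sqrt{2n}$. Both properties in (F1) pass to locally uniform limits, and $R(\cdot,\theta)$ is lower semicontinuous by Fatou's lemma. Hence $\mathcal K$ is compact by the Arzelà–Ascoli theorem.

The sets $\{D\in\mathcal K:R(D,\theta)\le B(\theta)\}$ are closed, and any finitely many of them intersect by hypothesis. They therefore have a common element. $\square$

### B. Proof of Proposition 2

The integrand in (4) is log-concave in $(z,y)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Phi$ is convex. The function

$$\tfrac12\|y\|^2-\Phi(y)=2\log\int e^{\langle z,y\rangle-T(z)-\|z\|^2}dz$$

is also convex. Thus $0\preceq\nabla^2\Phi\preceq I$, and (F1) applies.

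Substituting $z\mapsto z+y/2$ and differentiating shows that $D_w(y)$ is the mean of $\nabla T$ under the density proportional to the integrand in (4). Uniformly in $w$, we have $\|\nabla T\|\le\max_{x\in X}\|x\|$ and $|T(z)|\le\|z\|\max_{x\in X}\|x\|$. Dominated convergence shows that $D_w(y)$, and then $R(D_w,x)$, are continuous in $w$.

Finally, completing the square gives

$$\langle z,x\rangle-\|z-c\|^2=-\|z-c-x/2\|^2+\langle c,x\rangle+\|x\|^2/4 .$$

Hence $\log\mathbb E\varphi_x(c+g/\sqrt2)$ equals $\langle c,x\rangle-\frac12\Phi(x+2c)$ up to a constant, and (5) follows. $\square$

### C. Proof of Lemma 2

Let $U(t,c)=\log\mathbb E\varphi_x(c+\sqrt{1-t}\,g)$. Each derivative of $\varphi_x$ is bounded by a constant times $\varphi_x$, so all spatial derivatives of $U$ of positive order are bounded on $[0,1]\times\mathbb R^n$. The heat equation gives

$$\partial_tU+\tfrac12\operatorname{tr}\nabla^2U+\tfrac12\|\nabla U\|^2=0 .$$

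Let $Y$ be the strong solution of $dY_t=\nabla U(t,Y_t)\,dt+dW_t$ with $Y_0=0$. Put $u_t=\nabla U(t,Y_t)$ and $H_t=\nabla^2U(t,Y_t)$. Itô's formula gives

$$du_t=H_t\,dW_t,\qquad dU(t,Y_t)=\tfrac12\|u_t\|^2dt+\langle u_t,dW_t\rangle .$$

Since $U(0,0)=\log\pi_x$ and $U(1,\cdot)=\log\varphi_x$, taking expectations proves the first identity in (9). The second is (5). $\square$

### D. Proof of Theorem 2

We may assume that $\beta$ is finite somewhere. The resolvent $D_j=(I+\sigma G_j)^{-1}$ is everywhere defined and nonexpansive (Minty, 1962). It maps $x+\sigma q$ to $x$ for every $q\in G_j(x)$, so $R(D_j,x)\le\sigma^2\delta(G_j(x))$.

For $\sigma=1/k$, Theorem 1 therefore gives a convex penalty $f_k$ such that, for all $x$,

$$r_k=k\big(\operatorname{prox}_{f_k/k}(x+g/k)-x\big)\quad\text{satisfies}\quad\mathbb E\|r_k\|^2\le\beta(x).$$

By the optimality condition for (1), the pair $(x+r_k/k,\ g-r_k)$ lies in the graph $\Gamma_k$ of $\partial f_k$.

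Every sequence of subsets of a Euclidean space has a subsequence that converges in the Painlevé–Kuratowski sense, possibly to the empty set (Rockafellar & Wets, 1998, Theorem 4.18). Pass to such a subsequence of $(\Gamma_k)$, with limit $\Gamma$. Each point of $\Gamma$ is a limit of points of $\Gamma_k$, so $\Gamma$ is cyclically monotone.

Fix $x$ with $\beta(x)<\infty$. Fatou's lemma gives $\mathbb E\liminf_k\|r_k\|^2\le\beta(x)$. For almost every $g$, the sequence $(r_k)$ thus has a cluster point $r$ with $\|r\|=\liminf_k\|r_k\|$, and $(x,g-r)\in\Gamma$. In particular, $\Gamma$ is nonempty.

A nonempty cyclically monotone set is contained in the graph of $\partial f$ for some convex penalty $f$ (Rockafellar, 1970, Theorem 24.8). For this $f$, we have $\operatorname{dist}(g,\partial f(x))\le\liminf_k\|r_k\|$ almost surely. This proves part 1.

For part 2, let $\Omega$ be the set of unit vectors in the cone generated by $\{z-x:f(z)\le f(x)\}$. If $\Omega$ is empty there is nothing to prove. For $d\in\Omega$ and $q\in\partial f(x)$ we have $\langle q,d\rangle\le0$, and hence $\langle g,d\rangle\le\|g-q\|$. Thus $\mathbb E\sup_{d\in\Omega}\langle g,d\rangle\le\sqrt{\beta(x)}$. Gordon's inequality (see Tropp, 2015) states that, with probability at least $1-e^{-t^2/2}$,

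$$\inf_{d\in\Omega}\|Ad\|\ge\sqrt{m-1}-\mathbb E\sup_{d\in\Omega}\langle g,d\rangle-t .$$

The right side is at least $\gamma$. Since $f(\hat x)\le f(x)$ and $\|A(\hat x-x)\|\le2\eta$, the claim follows. $\square$

### E. Proof of Corollary 1

Let $p=P_\lambda(y)$ and $p'=P_\mu(y)$. Both objectives are 1-strongly convex, so adding their optimality inequalities gives

$$\|p-p'\|^2\le\sum_i(\lambda_i-\mu_i)(\psi_i(p')-\psi_i(p))\le\|\lambda-\mu\|_1\,\|p-p'\| .$$

Apply Theorem 1 to the candidates $P_{\sigma q/k}$ with $q\in\{0,1,2,\dots\}^k$ and $\Delta_q=2\sum_i\log(2+q_i)$. These costs are admissible because $\sum_{l\ge2}l^{-2}<1$. For $q_i=\lfloor k\lambda_i/\sigma\rfloor$, the display gives $\|P_{\sigma q/k}(y)-P_\lambda(y)\|\le\sigma$. Hence $R(P_{\sigma q/k},\theta)\le2R(P_\lambda,\theta)+2\sigma^2$, and the bound follows. $\square$

### F. Proof of Proposition 4

1) The map $V(y)=y-D(y)$ is monotone. For $t>1$ it follows that

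$$\|V(tg)\|\ge\frac{\langle V(tg),g\rangle}{\|g\|}\ge\frac{\langle V(g),g\rangle}{\|g\|}\ge\|g\|-\|D(g)\| .$$

By Minkowski's inequality, $\nu=(\mathbb E\|V(tg)\|^2)^{1/2}\ge\sqrt n-\sqrt{R(D,0)}$.

Draw $\theta\sim N(0,(t^2-1)I)$ and let $y=\theta+g$. Then $y\sim N(0,t^2I)$ and $\mathbb E[g\mid y]=y/t^2$, so

$$\mathbb ER(D,\theta)=\mathbb E\|g-V(y)\|^2\ge n-\frac{2\sqrt n\,\nu}t+\nu^2=n+\Big(\nu-\frac{\sqrt n}t\Big)^2-\frac n{t^2}.$$

Letting $t\to\infty$ proves the claim.

2) Let $\theta$ be uniform on $\{\pm\rho\}^n$. Fix $i$ and condition on all other coordinates of $\theta$ and $g$. For $a\in[0,2]$, compare the equally likely cases $(\theta_i,g_i)=(-\rho,a)$ and $(\theta_i,g_i)=(\rho,-a)$.

The two observations are at distance $2\rho-2a$, while the two values of $\theta_i$ are at distance $2\rho$. By nonexpansiveness, the two squared errors in coordinate $i$ sum to at least $2a^2$. Coordinate $i$ therefore contributes at least $\mathbb E[g_i^2\,\mathbf 1\{0\le g_i\le2\}]>1/3$ to the average risk.

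For the second claim, let the estimator clip each $(1+\epsilon)y_i$ to $[-\rho,\rho]$. Its error in coordinate $i$ is at most $(1+\epsilon)|g_i|$, and it vanishes when $|g_i|\le\epsilon\rho/(1+\epsilon)$. Its risk therefore tends to $0$ as $\rho\to\infty$. $\square$
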